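# SURE in Deconvolution Problems: Exact Identities of Every Order and an Even-Moment Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of Stein's unbiased risk estimate (SURE) for the restoration of blurred and noisy data. Pesquet, Benazza-Benyahia and Chaux expressed the variance of its error through the residual and the first derivatives of the estimator. We show that their formula is the second member of an explicit sequence of identities, one for each order, none of which involves a second derivative. Every identity of this type is a linear combination of them. We deduce a bound on the $p$-th moment of the error in which the Jacobian enters only through its eigenvalues. Such a bound holds with a dimension-free constant if and only if $p$ is an even integer. For bandlimited filters, the identities extend to spherically symmetric noise of unknown level and unknown radial law, and we obtain finite-sample confidence intervals for the restoration error.

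## I. Introduction

A deconvolution method usually has to be assessed without access to the original signal. When the noise is Gaussian, Stein's principle [1] provides an unbiased estimate of the quadratic error which can be computed from the data. It has been adapted to inverse problems in [2], [3]. In such problems the estimate involves divisions by small values of the frequency response, and it may be far from the actual error [4]. Its fluctuations therefore need to be quantified.

The exact results available for general estimators concern the second moment. In denoising, Stein [1] gave an unbiased estimate of the mean square difference between SURE and the loss, for twice differentiable estimators. The main result of Pesquet, Benazza-Benyahia and Chaux [3, Prop. 5] is such a formula for frame-based deconvolution, with first derivatives only. Bellec and Zhang [5] later obtained a second order formula for every estimator with a square integrable weak gradient, and used it to build confidence regions. Nonasymptotic confidence balls around specially designed estimators are found in [6], [7]. For spherically symmetric noise of unknown level, unbiased loss estimates are given in [8], [9].

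A related line of work concerns the Gaussian divergence, of which the error of SURE is an example. Meyer's inequality [10] bounds its $L^p$ norm by norms of the vector field and of its derivative, and sharp forms have recently been obtained by Chen, Chewi, Lu and Zhang [11]. Ramer's change of variables formula [12] gives an exponential identity for the divergence. Privault [13], [14] studied the associated moment identities, which reduce to identities for Hermite polynomials when the derivative is quasi-nilpotent. When applied directly to SURE, these identities have coefficients which depend on the unknown signal.

In this paper, we extend [3, Prop. 5] and its counterpart in [5] in three ways.

1. We obtain identities of every order with observable coefficients, and we prove that there are no others of the same type (Propositions 2 and 3).
2. We bound every even moment of the error by means of the residual and the eigenvalues of a Jacobian matrix, without any Lipschitz condition. We prove that no such dimension-free bound exists for any other exponent (Propositions 4 and 5).
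3. We remove the assumptions that the noise is Gaussian and that its level is known, when the filter vanishes at some frequencies (Propositions 6 and 7).

Section II sets up the problem. The identities are stated in Section III and the moment bounds in Section IV. Section V deals with unknown noise, Section VI specializes the results to frame-based methods, and Section VII concludes. The longer proofs are in the appendices. Table I lists the main symbols.

**Table I. Notations.**

| Symbol | Meaning |
|---|---|
| $s,\ n,\ r,\ \widehat s$ | signal, noise, observation, estimate |
| $\mathbf H,\ H$ | convolution operator and its frequency response |
| $\mathbb Q,\ q,\ \Pi$ | retained frequencies, their number, associated projector |
| $W,\ g,\ K$ | weight matrix, residual, weighted Jacobian |
| $\mathcal E_o,\ \widehat{\mathcal E}_o,\ X$ | loss, SURE, and their difference |
| $c_j,\ P_k$ | observable cumulants and associated polynomials |
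| $\Vert\cdot\Vert$ | Euclidean or operator norm |
| $\Vert Y\Vert_p$ | $(\mathsf E\lvert Y\rvert^p)^{1/p}$ |

## II. Problem statement

### A. Background

Real fields on a grid $\mathbb D$ of $D$ points are identified with vectors of $\mathbb R^D$. We observe
$$r=u+n,\qquad u=\mathbf Hs,$$
where $\mathbf H$ is a known real periodic convolution. Until Section V, $n\sim\mathcal N(0,\gamma I)$ with $\gamma>0$ known. The signal $s$ is deterministic. A random signal independent of $n$ can be treated by conditioning.

Let $\mathbb Q$ be a nonempty set of $q$ frequencies, stable under $\mathbf p\mapsto-\mathbf p$, on which $H$ does not vanish. Let $\Pi$ be the orthogonal projector onto the fields with spectrum in $\mathbb Q$. As in [3], the loss of an estimate $\widehat s\in\Pi(\mathbb R^D)$ is
$$\mathcal E_o=D^{-1}\|\widehat s-\Pi s\|^2 .$$
We denote by $W$ the symmetric positive semidefinite matrix with frequency response $D^{-1}|H(\mathbf p)|^{-2}$ on $\mathbb Q$ and $0$ elsewhere.

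### B. Considered estimators

An estimator is a weakly differentiable map $\widehat s:\mathbb R^D\to\Pi(\mathbb R^D)$, with Jacobian matrix $\nabla\widehat s$. We associate with it the observable quantities
$$g=\mathbf H\widehat s(r)-r,\qquad K=W\mathbf H\,\nabla\widehat s(r).$$
The loss and its unbiased estimate then read
$$\mathcal E_o=(g+n)^\top W(g+n),\qquad \widehat{\mathcal E}_o=g^\top Wg+2\gamma\operatorname{tr}K-\gamma\operatorname{tr}W. \tag{1}$$
Our object of study is their difference,
$$X=\mathcal E_o-\widehat{\mathcal E}_o=2n^\top Wg+n^\top Wn-2\gamma\operatorname{tr}K+\gamma\operatorname{tr}W. \tag{2}$$

The estimators of [3] are the special case
$$\widehat s=\sum_{\ell=1}^L\Theta_\ell(r_\ell)\,\Pi\widetilde\varphi_\ell,\qquad r_\ell=\langle\Pi r,\varphi_\ell\rangle, \tag{3}$$
where $\varphi_\ell,\widetilde\varphi_\ell\in\mathbb R^D$ and $\Theta_\ell:\mathbb R\to\mathbb R$. Two regularity conditions will be used.

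**Assumption 1 (order $k$).** $\mathsf E\big[\|\widehat s(r)\|^k+\|\nabla\widehat s(r)\|^k\big]<\infty$.

**Assumption 2.** For some $b_0\ge\|W\|$ and some norm on $\mathbb R^D$, the map $r\mapsto W\mathbf H\widehat s(r)$ is $b_0$-Lipschitz.

Since $W\mathbf H$ is a bijection of $\Pi(\mathbb R^D)$, Assumption 2 holds for some $b_0$ exactly when $\widehat s$ is Lipschitz. It implies Assumption 1 at every order.

## III. Stein-like identities of every order

Our starting point is a change of variables of the kind used by Ramer [12]. The map is chosen so that the signal enters the resulting Gaussian identity only through the loss. Set
$$d_t=\frac{\det(I-tK)}{\det(I-tW)^{1/2}},\qquad G_t=g^\top W(I-tW)^{-1}g .$$
We then have the following result (see Appendix A).

**Proposition 1.** *Suppose that Assumption 2 holds and let $t$ be real with $|t|<1/b_0$. Then $d_t>0$ almost everywhere and, for every measurable $\phi\ge0$,*
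$$\int_{\mathbb R^D}\phi\big(\|n\|^2-t(\mathcal E_o-G_t)\big)\,d_t\,dn=\int_{\mathbb R^D}\phi(\|n\|^2)\,dn. \tag{4}$$
*In particular,*
$$\mathsf E\Big[d_t\exp\Big(\frac{t(\mathcal E_o-G_t)}{2\gamma}\Big)\Big]=1. \tag{5}$$

Expanding the logarithms of the determinants gives, for $t=2\gamma\tau$,
$$\tau G_t-\log d_t=\sum_{j\ge1}c_j\frac{\tau^j}{j!}, \tag{6}$$
where
$$c_j=(j-1)!\,(2\gamma)^{j-1}\Big(j\,g^\top W^jg+2\gamma\operatorname{tr}K^j-\gamma\operatorname{tr}W^j\Big). \tag{7}$$
These statistics are defined for every estimator, and they play the role of cumulants of the loss. The first one is $c_1=\widehat{\mathcal E}_o$. The second one is the variance estimate of [3] (see Section VI).

Define monic polynomials $P_k$, with observable coefficients, by
$$\sum_{k\ge0}P_k(x)\frac{\tau^k}{k!}=\exp\Big(\tau x-\sum_{j\ge2}c_j\frac{\tau^j}{j!}\Big). \tag{8}$$
The next result needs no Lipschitz condition (see Appendix B).

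**Proposition 2.** *Let $k\ge1$ be an integer. Under Assumption 1 at order $k$, the variable $P_k(X)$ is integrable and*
$$\mathsf E[P_k(X)]=0. \tag{9}$$

For $k=1$, this is the unbiasedness of SURE. For $k=2$, it is the formula $\mathsf E[X^2]=\mathsf E[c_2]$ of [3], [5]. The next two identities are
$$\mathsf E[X^3-3c_2X]=\mathsf E[c_3],\qquad \mathsf E[X^4-6c_2X^2-4c_3X]=\mathsf E[c_4-3c_2^2].$$

One may ask whether the cross terms can be avoided, and whether other identities exist. We answer both questions for $\mathbb Q=\mathbb D$ (see Appendix C). The same proof applies in $\Pi(\mathbb R^D)$ for a general $\mathbb Q$, when the estimators and the statistics use only $\Pi r$.

**Proposition 3.** *Let $\mathbb Q=\mathbb D$, and let $\mathcal S$ be the class of smooth estimators which are affine outside a compact set. Let*
$$F=\sum_{j=0}^ka_j(r,g,K)\,\mathcal E_o^{\,j},$$
*where the functions $a_j$ are continuous. Suppose that $F$ is integrable with mean zero for every $s$ and every $\widehat s\in\mathcal S$. Then:*

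(i) *The coefficient $a_k$ depends on its first argument only.*

(ii) *If no $a_j$ depends on its first argument, then $F$ is a linear combination of $P_1(X),\dots,P_k(X)$ with constant coefficients.*

*Consequently, for $k\ge3$, no continuous function of $(r,g,K)$ is an unbiased estimate of $\mathsf E[X^k]$ for all $s$ and all $\widehat s\in\mathcal S$.*

Thus the variance formula has no literal analogue for higher moments, and (9) is the form that its extension must take.

## IV. Moments of the risk estimation error

### A. Case of even exponents

Let $\lambda_1,\dots,\lambda_D$ be the complex eigenvalues of $K$, and define the statistics
$$v=4\gamma\|Wg\|^2+4\gamma^2\sum_i|\lambda_i|^2+2\gamma^2\operatorname{tr}W^2,\qquad b=2\gamma\max\Big\{\|W\|,\max_i|\lambda_i|\Big\}.$$
For $j\ge2$, we have $(j-1)!\le j!/2$ and $g^\top W^jg\le\|W\|^{j-2}\|Wg\|^2$. Hence (7) gives
$$|c_j|\le\frac{j!}{2}\,v\,b^{j-2}. \tag{10}$$

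Moment inequalities for stochastic integrals are classically related to the zeros of Hermite polynomials [15]. We apply the same idea to the random polynomials $P_k$ (see Appendix D).

**Proposition 4.** *Let $k\ge2$ be an even integer, and suppose that Assumption 1 holds at order $k$. Then*
$$\|X\|_k\le(1+\sqrt2)\,\|R_k\|_k, \tag{11}$$
*where*
$$R_k=\min\Big\{2\sqrt{kv}+\tfrac32kb,\ \ 2\sqrt{k|c_2|}+3(k^2vb)^{1/3}+3kb\Big\}.$$
*In particular,*
$$\|X\|_k\le9k\,\|\sqrt v\|_k. \tag{12}$$

**Remark 1.**

(i) For every filter and every even $k$, (11) is sharp up to a universal factor. Indeed, inverse filtering gives $Wg=0$, $K=W$ and $X=n^\top Wn-\gamma\operatorname{tr}W$. The $L^k$ norm of this quadratic form is of order $\gamma\sqrt{k\operatorname{tr}W^2}+\gamma k\|W\|$ [16].

(ii) Take $H\equiv1$, $\mathbb Q=\mathbb D$, $\gamma=1$, $s=0$ and $W\widehat s=MV$, and let $M\to\infty$. For even $k$ and every vector field $V$ such that $V(n)$ and $\nabla V(n)$ are in $L^k$, we obtain
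$$\big\|n^\top V-\operatorname{div}V\big\|_k\le5\sqrt k\,\Big\|\Big(\|V\|^2+\sum_i|\lambda_i|^2\Big)^{1/2}\Big\|_k+4k\,\Big\|\max_i|\lambda_i|\Big\|_k ,$$
where the $\lambda_i$ are now the eigenvalues of $\nabla V$. Unlike inequalities of Meyer type [10], [11], this bound contains no norm of $\nabla V$. The sum $\sum_i|\lambda_i|^2$ never exceeds the squared Frobenius norm, and it may vanish when that norm is arbitrarily large.

### B. Case of the other exponents

Meyer's inequality holds for all $p\in(1,\infty)$, so one might expect (12) to extend to every real exponent $p\geq 2$. This is false, even for the estimators of [3] (see Appendix E).

**Proposition 5.** *Let $p>0$ not be an even integer. For every $H$, $\mathbb Q$, $\gamma$ and $s$,*
$$\sup_{\widehat s}\ \frac{\|X\|_p}{\|\sqrt v\|_p}\ \ge\ \sqrt q,$$
*where the supremum is over the estimators (3) with $L=2q-1$ and Lipschitz functions $\Theta_\ell$.*

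Together, Propositions 4 and 5 show that **an inequality $\|X\|_p\le C_p\|\sqrt v\|_p$ holds for all Lipschitz estimators, with $C_p$ independent of the dimension, if and only if $p$ is an even integer.** The factor $\sqrt q$ is the one obtained by simply applying the Cauchy–Schwarz inequality to $\operatorname{tr}K$ in (2).

## V. Case of an unknown noise distribution

### A. Distribution-free identities

With a bandlimited acquisition system, some Fourier coefficients of $r$ contain only noise. They can play the role of the residual vector in [8], [9].

**Assumption 3.**

(i) $H$ vanishes on a symmetric set $\mathbb P_0$ of $m\ge1$ frequencies, and $\widehat s$ does not use the corresponding Fourier coefficients of $r$.

(ii) The law of $n$ is invariant under orthogonal transformations, and $n\ne0$ almost surely.

This covers Gaussian noise of unknown variance, as well as multivariate Student and Cauchy noise.

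Let $Z$ be the squared norm of the projection of $r$ onto the fields with spectrum in $\mathbb P_0$. By (1), (7) and (8), $P_k(X)$ is a polynomial in $\gamma$ whose coefficients are functions of $(\mathcal E_o,g,K)$. Let $\widetilde P_k$ be obtained from it by the substitutions
$$\gamma^j\ \longmapsto\ Z^j/m_j,\qquad m_j=m(m+2)\cdots(m+2j-2),\quad m_0=1 .$$
The following result is proved in Appendix F.

**Proposition 6.** *Suppose that Assumptions 2 and 3 hold.*

(i) *If $k\geq1$ and $\mathsf E\|n\|^{2k}<\infty$, then $\mathsf E[\widetilde P_k]=0$.*

(ii) *If $m\ge3$ and $|t|<1/b_0$, then, without any moment condition,*
$$\mathsf E\Big[d_t\Big(1+\frac{t(\mathcal E_o-G_t)}{Z}\Big)_+^{m/2-1}\Big]\le1. \tag{13}$$

**Remark 2.** Put $\widehat\gamma=Z/m$, $\beta=2\operatorname{tr}K-\operatorname{tr}W$ and $\widetilde{\mathcal E}_o=g^\top Wg+\widehat\gamma\beta$. For $k=1$, part (i) says that $\widetilde{\mathcal E}_o$ is unbiased, as in [8], [9]. For $k=2$, it gives a distribution-free form of [3, Prop. 5]:
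$$\mathsf{Var}[\mathcal E_o-\widetilde{\mathcal E}_o]=\mathsf E\Big[4\widehat\gamma\|Wg\|^2+\widehat\gamma^2\,\frac{m(4\operatorname{tr}K^2-2\operatorname{tr}W^2)+2\beta^2}{m+2}\Big].$$

### B. Confidence intervals

Fix $x>0$. For $0<|t|<1/b_0$, let $h_t=x-\log d_t$ and
$$U_t=G_t+\frac{2\gamma h_t}{t},\qquad \widetilde U_t=G_t+\frac Zt\Big(\exp\Big(\frac{2h_t}{m-2}\Big)-1\Big).$$

**Proposition 7.** *Suppose that Assumption 2 holds, and fix $t\in(0,1/b_0)$.*

(i) *For Gaussian noise of variance $\gamma$, we have $U_{-t}<\mathcal E_o<U_t$ with probability at least $1-2e^{-x}$. Moreover,*
$$|U_{\pm t}-\widehat{\mathcal E}_o|\le\frac{2\gamma x}{t}+\frac{t\,v}{4\gamma(1-tb_0)}. \tag{14}$$

(ii) *Under Assumption 3 with $m\ge3$, we have $\widetilde U_{-t}<\mathcal E_o<\widetilde U_t$ with probability at least $1-2e^{-x}$. If $U_{\pm t}$ is computed with $\bar\gamma=Z/(m-2)$ in place of $\gamma$, then, whenever $2h_{\pm t}\le m-2$,*
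$$|\widetilde U_{\pm t}-U_{\pm t}|\le\frac{4\bar\gamma\,h_{\pm t}^2}{(m-2)\,t}. \tag{15}$$

*Proof.* By Markov's inequality, the variable under the expectation in (5), or in (13), is smaller than $e^x$ with probability at least $1-e^{-x}$. Solving this inequality for $\mathcal E_o$, at $t$ and at $-t$, gives both coverage statements.

By (6), with $\tau=\pm t/(2\gamma)$,
$$U_{\pm t}=\widehat{\mathcal E}_o+\frac x\tau+\sum_{j\ge2}c_j\frac{\tau^{j-1}}{j!}.$$
Then (14) follows from (10) and $b|\tau|\le tb_0$. Finally, (15) follows from $0\le e^y-1-y\le y^2$ for $y\le1$. ∎

When $tb_0$ is small and $t$ is close to $2\gamma\sqrt{2x/v}$, the right-hand side of (14) is close to $\sqrt{2xv}$. By a union bound, $t$ may be selected from the data among $N$ fixed values, provided that $x$ is replaced by $x+\log N$ in $h_t$.

## VI. Case study

### A. General analysis and synthesis families

Consider the estimator (3). Let $\mathbf A$ be the matrix with rows $(\Pi\varphi_\ell)^\top$, let $\mathbf B$ be the matrix with columns $W\mathbf H\widetilde\varphi_\ell$, and let $\Delta=\operatorname{Diag}(\Theta'_\ell(r_\ell))$. Then $K=\mathbf B\Delta\mathbf A$. With capital letters denoting discrete Fourier transforms, Plancherel's formula gives $\mathbf A\mathbf B=\Gamma/D$, where
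$$\Gamma_{\ell,i}=\frac1D\sum_{\mathbf p\in\mathbb Q}\frac{\Phi_\ell(\mathbf p)\,\widetilde\Phi_i(\mathbf p)^*}{H(\mathbf p)}$$
is the constant $\overline\gamma_{\ell,i}$ of [3]. Hence
$$c_j=\frac{(j-1)!\,(2\gamma)^{j-1}}{D^j}\Bigg(\frac jD\sum_{\mathbf p\in\mathbb Q}\frac{|\widehat S(\mathbf p)-R(\mathbf p)/H(\mathbf p)|^2}{|H(\mathbf p)|^{2j-2}}+2\gamma\operatorname{tr}\big((\Gamma\Delta)^j\big)-\gamma\sum_{\mathbf p\in\mathbb Q}|H(\mathbf p)|^{-2j}\Bigg).$$
For $j=2$, this is the statistic in [3, Prop. 5].

Assumption 1 holds when each $\Theta_\ell$ is locally absolutely continuous and $\Theta_\ell(r_\ell)$ and $\Theta'_\ell(r_\ell)$ are in $L^k$. If all the $\Theta_\ell$ are $\Lambda$-Lipschitz, then Assumption 2 holds for any
$$b_0>\max\{\|W\|,\ \Lambda\|\Gamma\|/D\}.$$
Indeed, for the norm $\|\mathbf Ar\|+\eta\|r\|$ with $\eta>0$, the Lipschitz constant of $W\mathbf H\widehat s$ is at most $\Lambda(\|\Gamma\|/D+\eta\|\mathbf B\|)$.

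### B. Example of tight frames

Let $(\psi_\ell)$ be a tight frame and let $(\widetilde\varphi_\ell)$ be its canonical dual. As in [3], take $\Phi_\ell=H\Psi_\ell/(|H|^2+\mu)$ with $\mu\ge0$, and set $\chi=\min_{\mathbb Q}|H|$.

The matrix $\Gamma$ is then symmetric positive semidefinite, with $\|\Gamma\|\le\chi^{-2}$. The nonzero eigenvalues of $K$ are those of $\Gamma^{1/2}\Delta\Gamma^{1/2}/D$, so they are real. It follows that
$$v=c_2+\frac{4\gamma^2}{D^2}\sum_{\mathbf p\in\mathbb Q}|H(\mathbf p)|^{-4},\qquad b\le\frac{2\gamma}{D\chi^2}\max\Big\{1,\max_\ell|\Theta'_\ell(r_\ell)|\Big\}.$$
By (12), the variance estimate of [3], increased by a known constant, thus controls every even moment of the error. No eigenvalue has to be computed, and the constant in the bound does not depend on the redundancy of the frame.

## VII. Conclusions

The variance formula for SURE in deconvolution belongs to a complete sequence of identities that use only first derivatives. These identities control all even moments of the error through the spectrum of a Jacobian matrix, and the restriction to even exponents cannot be removed. They also lead to finite-sample guarantees when the noise is only known to be spherically symmetric.

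Two limitations remain. When parameters of the estimator are fitted on the data, this dependence must be included in $K$ and in the regularity assumptions. In addition, Assumption 3 requires exact zeros of the filter. It would be useful to treat filters which are merely small on part of the spectrum.

## Appendix A. Proof of Proposition 1

The matrix $A=I-tW$ is positive definite. Define
$$T(n)=A^{-1/2}\Big(n-tW\big(\mathbf H\widehat s(u+n)-u\big)\Big)=A^{-1/2}(An-tWg).$$
By Assumption 2, $A^{1/2}T$ is the identity minus a strict contraction. Hence $T$ is a bi-Lipschitz bijection of $\mathbb R^D$.

Its Jacobian matrix is $A^{-1/2}(I-tK)$ almost everywhere. The eigenvalues of $K$ have modulus at most $b_0$, so $\det(I-t'K)$ does not vanish for $|t'|\le|t|$. The Jacobian determinant $d_t$ is therefore positive.

Since $W+tW^2A^{-1}=WA^{-1}$, we have
$$\|T(n)\|^2=n^\top An-2t\,n^\top Wg+t^2g^\top W^2A^{-1}g=\|n\|^2-t\mathcal E_o+tG_t .$$
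The change of variables formula for bi-Lipschitz maps gives (4). The choice $\phi(y)=e^{-y/(2\gamma)}$ gives (5).

## Appendix B. Proof of Proposition 2

Suppose first that $\widehat s$ is Lipschitz. By (6) and (8), with $t=2\gamma\tau$, the variable under the expectation in (5) equals $\sum_kP_k(X)\tau^k/k!$. It is holomorphic in $\tau$ on a disk that does not depend on $n$, and its modulus there is at most $C\exp(C|\tau|(1+\|n\|^2))$. On a small enough disk, this gives an integrable majorant. Cauchy's formula and Fubini's theorem allow us to take expectations coefficient by coefficient, and (5) yields (9).

For the general case, we need to control the term $n^\top Wg$ in (2). Let $f$ be a smooth compactly supported function of $n$. Put
$$z=n_i/\sqrt\gamma,\qquad w=(1+z^2)^{1/2},\qquad \omega=zw^{k-2}.$$
Then $z\omega=w^k-w^{k-2}$, $|\omega|\le w^{k-1}$ and $|\omega'|\le kw^{k-2}$. Gaussian integration by parts gives $\mathsf E[z\omega|f|^k]=\mathsf E[\partial_z(\omega|f|^k)]$. Therefore
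$$\mathsf E\big[(w|f|)^k\big]\le\mathsf E\Big[(w|f|)^{k-1}\big((k+1)|f|+k|\partial_zf|\big)\Big],$$
and Hölder's inequality yields
$$\|zf\|_k\le(k+1)\|f\|_k+k\|\partial_zf\|_k. \tag{16}$$
By truncation and mollification, smooth compactly supported functions are dense in the Gaussian Sobolev space of functions which lie in $L^k$ together with their weak gradient. By Fatou's lemma, (16) holds on this space.

Under Assumption 1, approximate $\widehat s$ in this space by smooth compactly supported maps with values in $\Pi(\mathbb R^D)$. By (2) and (16), the corresponding triples $(X,g,K)$ converge in $L^k$.

For $j\ge2$, $c_j$ is a polynomial of degree at most $j$ in $(g,K)$. Hence $P_k(X)$ is a polynomial of total degree at most $k$ in $(X,g,K)$. By Hölder's inequality it converges in $L^1$, and (9) passes to the limit.

## Appendix C. Proof of Proposition 3

Since $\mathbf H$ and $W$ are invertible, we may prescribe $u$ and the map $r\mapsto g$ freely. We may also regard $a_j$ as a function of $(r,g,J)$, where $J=\nabla g=W^{-1}K-I$.

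Fix $r_0$, $g_0$, $J_0$, a vector $\omega\ne0$ and a smooth compactly supported map $\phi:\mathbb R^D\to\mathbb R^D$. For $\varepsilon>0$, take $u=r_0+\omega/\varepsilon$ and
$$g(r)=g_0+J_0(r-r_0)+\varepsilon\,\phi\big((r-r_0)/\varepsilon\big).$$
At $r=r_0+\varepsilon y$, we have $\varepsilon^2\mathcal E_o=e_\phi(y)$, where
$$e_\phi(y)=\big\|W^{1/2}\big(-\omega+\varepsilon g_0+\varepsilon^2(y+J_0y+\phi(y))\big)\big\|^2 .$$
The density of $y$ is proportional to
$$\pi_\varepsilon(y)=\exp\big(\omega^\top y/\gamma-\varepsilon^2\|y\|^2/(2\gamma)\big).$$

Subtract from the identity $\mathsf E[F]=0$ the same identity for $\phi=0$, and multiply by $\varepsilon^{2k}$. With $r_\varepsilon=r_0+\varepsilon y$ and $g_\varepsilon=g_0+\varepsilon J_0y$, we get
$$\sum_{j=0}^k\varepsilon^{2(k-j)}\int_{\operatorname{supp}\phi}\Big[a_j(r_\varepsilon,g_\varepsilon+\varepsilon\phi,J_0+\nabla\phi)\,e_\phi^j-a_j(r_\varepsilon,g_\varepsilon,J_0)\,e_0^j\Big]\pi_\varepsilon\,dy=0. \tag{17}$$

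*Dependence on $J$.* Letting $\varepsilon\to0$ and dividing by $(\omega^\top W\omega)^k$ gives
$$\int\big[a_k(r_0,g_0,J_0+\nabla\phi(y))-a_k(r_0,g_0,J_0)\big]e^{\omega^\top y/\gamma}\,dy=0$$
for all $\omega\ne0$. The bracket is continuous and compactly supported, so it vanishes by uniqueness of the Laplace transform. Since $\nabla\phi(0)$ is arbitrary, $a_k$ is a function $a(r,g)$.

*Dependence on $g$.* Take $J_0=0$ in (17). The terms with $j<k$ are $O(\varepsilon^2)$, and so is $e_\phi-e_0$. Moreover, $e_0^k\pi_\varepsilon=(\omega^\top W\omega)^k\pi_0+O(\varepsilon)$. Since $a$ is locally uniformly continuous, it follows that
$$\int\big[a(r_\varepsilon,g_0+\varepsilon\phi(y))-a(r_\varepsilon,g_0)\big]\pi_0(y)\,dy=o(\varepsilon),$$
locally uniformly in $g_0$.

Multiply by $\psi(g_0)/\varepsilon$, where $\psi$ is smooth and compactly supported, and integrate over $g_0$. After transferring the shift $\varepsilon\phi(y)$ to $\psi$ and letting $\varepsilon\to0$, we obtain
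$$\int a(r_0,g)\,\nabla\psi(g)^\top\xi\,dg=0,\qquad \xi=\int\phi\,\pi_0\,dy .$$
The vector $\xi$ is arbitrary. Thus $a(r_0,\cdot)$ has zero distributional gradient and is constant. This proves (i).

Under the hypothesis of (ii), $a_k$ is a constant. The variable $P_k(X)$ is a monic polynomial in $\mathcal E_o$ whose coefficients are polynomials in $(g,K)$. For $k\ge1$, Proposition 2 shows that $F-a_kP_k(X)$ satisfies the same hypotheses with $k-1$ in place of $k$. By induction, we are left with a constant of mean zero, which proves (ii).

Finally, let $k\ge3$, and suppose that a continuous function $Y(r,g,K)$ is unbiased for $\mathsf E[X^k]$. Then $X^k-P_k(X)-Y$ has mean zero. It has degree $k-2\ge1$ in $\mathcal E_o$, with leading coefficient $\binom k2c_2$. This coefficient depends on $g$, which contradicts (i).

## Appendix D. Proof of Proposition 4

We first locate the complex zeros of $P_k$. Differentiating (8) in $\tau$ gives
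$$P_{i+1}(x)=xP_i(x)-\sum_{j=2}^{i+1}\binom{i}{j-1}c_j\,P_{i+1-j}(x),\qquad P_0=1. \tag{18}$$
For $\rho>0$, let
$$\mathcal R(\rho)=\rho+\sum_{j=2}^k\binom{k-1}{j-1}|c_j|\,\rho^{1-j}. \tag{19}$$

If $|x|\ge\mathcal R(\rho)$, then $|P_{i+1}(x)|\ge\rho|P_i(x)|$ for $0\le i<k$. This follows by induction: the inequalities for the smaller indices give $|P_{i+1-j}(x)|\le\rho^{1-j}|P_i(x)|$, and we insert these bounds in (18). In particular $P_k(x)\ne0$, so every zero of $P_k$ has modulus less than $\mathcal R(\rho)$.

By (10) and $j/2\le(3/2)^{j-2}$, the term of index $j$ in (19) is at most
$$\frac{kv}{\rho}\Big(\frac{3kb}{2\rho}\Big)^{j-2}.$$
We use two values of $\rho$.

- For $\rho=\sqrt{kv}+3kb/2$, summing the geometric series gives $\mathcal R(\rho)\le2\sqrt{kv}+3kb/2$.
- For $\rho=\max\{\sqrt{k|c_2|},\,2(k^2vb)^{1/3},\,3kb\}$, the term $j=2$ is at most $\sqrt{k|c_2|}$. The remaining terms sum to at most $3k^2vb/\rho^2\le\frac34(k^2vb)^{1/3}$.

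Hence the zeros $x_1,\dots,x_k$ of $P_k$ have modulus at most $R_k$. Their sum is zero, since $P_k$ has no term of degree $k-1$.

Now let $x$ be real. If $|x|>R_k$, then $P_k(x)>0$, because $P_k$ is monic of even degree and has no zero outside the disk of radius $R_k$. Thus
$$P_k(x)=\prod_i|x-x_i|\ge(|x|-R_k)^k.$$
If $|x|\le R_k$, the inequality between the arithmetic and geometric means gives
$$|P_k(x)|^2\le\Big(\frac1k\sum_i|x-x_i|^2\Big)^k=\Big(x^2+\frac1k\sum_i|x_i|^2\Big)^k\le(2R_k^2)^k .$$
In both cases,
$$(|x|-R_k)_+^k\le P_k(x)+(\sqrt2R_k)^k .$$

Set $x=X$ and take expectations. Proposition 2 gives $\|(|X|-R_k)_+\|_k\le\sqrt2\,\|R_k\|_k$, and (11) follows from the triangle inequality.

Finally, $b\le\sqrt{2v}$ and $k\ge2$ give $R_k\le5k\sqrt{v/2}$. Since $5(1+\sqrt2)/\sqrt2<9$, we obtain (12).

## Appendix E. Proof of Proposition 5

We use a laminate, that is, a map whose Jacobian oscillates rapidly between matrices with rank-one differences. This is a standard source of counterexamples to $L^p$ estimates (see, e.g., [17]). We first choose the characteristic polynomials of these matrices.

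*Choice of the spectra.* For a real polynomial
$$Q(t)=1-\sum_{j=1}^qa_jt^j=\prod_{i=1}^q(1-\lambda_it),$$
let $\sigma(Q)=(\sum_i|\lambda_i|^2)^{1/2}$. We have $a_1=\sum_i\lambda_i$. Since $\sum_ja_j\lambda_i^{-j}=1$ whenever $\lambda_i\ne0$, we also have
$$|\lambda_i|\le2\max_j|a_j|^{1/j}. \tag{20}$$

Let $N\ge0$ be the even integer such that $N<p<N+2$. Put $Q_\pm(t)=(1\mp t/q)^q$ and write
$$\tfrac12(Q_++Q_-)=1+A+B,$$
where $A$ collects the terms of degrees $2$ to $N$, and $B$ those of degree at least $N+2$. Either polynomial may be zero. For $0<\delta<1/4$, consider the following polynomials and weights.

| Polynomial | Weight | $a_1$ | $\sigma$ |
|---|---|---|---|
| $Q_+$ | $\delta/2$ | $1$ | $q^{-1/2}$ |
| $Q_-$ | $\delta/2$ | $-1$ | $q^{-1/2}$ |
| $1-\delta A/(1-\delta-\delta^2)$ | $1-\delta-\delta^2$ | $0$ | $O(\delta^{1/N})$, or $0$ if $N=0$ |
| $1-B/\delta$ | $\delta^2$ | $0$ | $O(\delta^{-1/(N+2)})$ |

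The last two bounds follow from (20), with constants depending only on $p$ and $q$. The weighted mean of the four polynomials is the constant $1$. Denoting weighted means by $\langle\cdot\rangle$, we have $\langle|a_1|^p\rangle=\delta$ and
$$\langle\sigma^p\rangle=\delta q^{-p/2}+O(\delta^{p/N})+O\big(\delta^{2-p/(N+2)}\big),$$
the middle term being absent if $N=0$. Both remainders are $o(\delta)$, because $N<p<N+2$. Hence
$$\lim_{\delta\to0}\frac{\langle|a_1|^p\rangle}{\langle\sigma^p\rangle}=q^{p/2}. \tag{21}$$

*Construction of the estimator.* Fix $\delta$. The four coefficient vectors $(a_1,\dots,a_q)$ have weighted mean zero. There is therefore a continuous, $1$-periodic, piecewise affine map $\alpha:\mathbb R\to\mathbb R^q$ whose derivative takes these four values on subintervals of $[0,1]$ with lengths equal to the weights.

Let $y_1,\dots,y_q$ be the coordinates of $\Pi r$ in a real orthonormal basis of $\Pi(\mathbb R^D)$, and set $y_{q+1}=0$. For $M\ge1$, define $\widehat s$ by requiring that $W\mathbf H\widehat s$ have the coordinates
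$$V_i=y_{i+1}+M^{i-q}\,\alpha_i(M^qy_1),\qquad1\le i\le q .$$
This estimator has the form (3), with $2q-1$ Lipschitz functions.

The matrix $K$ vanishes on the orthogonal complement of $\Pi(\mathbb R^D)$. On $\Pi(\mathbb R^D)$, it is a companion matrix, with ones on the superdiagonal and first column $(M^i\alpha_i'(M^qy_1))_i$. Consequently,
$$\det(I-tK)=1-\sum_i(Mt)^i\alpha_i'(M^qy_1)=Q(Mt),$$
where $Q$ is the polynomial of the table selected by the fractional part of $M^qy_1$. Thus $\operatorname{tr}K=Ma_1$, and the eigenvalues of $K$ have Euclidean norm $M\sigma(Q)$.

Since $\alpha$ is bounded, $\|Wg\|\le C(1+\|n\|)$ uniformly in $M$. By (2) and the definition of $v$,
$$\frac XM=-2\gamma a_1+O\Big(\frac{1+\|n\|^2}M\Big),\qquad\frac{\sqrt v}M=2\gamma\sigma(Q)+O\Big(\frac{1+\|n\|}M\Big).$$
As $M\to\infty$, the fractional part of the Gaussian variable $M^qy_1$ converges in law to the uniform distribution. The probabilities of the four polynomials therefore tend to their weights, and
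$$\frac{\mathsf E|X|^p}{\mathsf E[v^{p/2}]}\longrightarrow\frac{\langle|a_1|^p\rangle}{\langle\sigma^p\rangle}.$$
The result follows from (21).

## Appendix F. Proof of Proposition 6

In orthonormal coordinates, write $n=(z,w)\in\mathbb R^{D-m}\times\mathbb R^m$, where $w$ corresponds to $\mathbb P_0$. Then $Z=\|w\|^2$, while $\mathcal E_o$, $Wg$ and $K$ depend on $z$ only.

Given $\|n\|^2=\rho$, the noise is uniform on a sphere. Hence $Z=\rho-\|z\|^2$, and $z$ has a density proportional to $(\rho-\|z\|^2)^{m/2-1}$ on the ball $\|z\|^2<\rho$. It suffices to prove both statements for this conditional law, for every $\rho>0$.

(i) Write $P_k(X)=\sum_{j=0}^k\gamma^jF_j(z)$, where $F_j$ does not depend on $\gamma$. Assumption 2 gives $|F_j(z)|\le C(1+\|z\|^2)^{k-j}$, so $\widetilde P_k$ is integrable. Its conditional expectation is proportional to
$$\mathcal I(\rho)=\sum_{j=0}^k\frac1{m_j}\int_{\|z\|^2<\rho}F_j(z)\,(\rho-\|z\|^2)^{m/2-1+j}\,dz .$$
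This function has polynomial growth. It is continuous, because the $F_j$ are locally bounded and the kernels depend continuously on $\rho$ in $L^1(dz)$.

Now consider Gaussian noise of an arbitrary variance $\gamma$. Then $Z$ is independent of $z$ and $\mathsf E[Z^j]=m_j\gamma^j$. Proposition 2 gives $\mathsf E[\widetilde P_k]=\mathsf E[P_k(X)]=0$, that is,
$$\int_0^\infty\mathcal I(\rho)\,e^{-\rho/(2\gamma)}\,d\rho=0\qquad\text{for all }\gamma>0 .$$
By uniqueness of the Laplace transform, $\mathcal I\equiv0$.

(ii) The map $T$ of Appendix A leaves $w$ unchanged, and its action on $z$ does not depend on $w$. Hence (4) also holds in the variable $z$ alone. With $\phi(y)=(\rho-y)_+^{m/2-1}$, it reads
$$\int\big(\rho-\|z\|^2+t(\mathcal E_o-G_t)\big)_+^{m/2-1}d_t\,dz=\int(\rho-\|z\|^2)_+^{m/2-1}dz .$$
The integrand on the left is nonnegative. Restrict that integral to $\|z\|^2<\rho$ and divide by the right-hand side. The result is at most $1$, and it equals the conditional expectation of the variable in (13).
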